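# IDENTIFICATION BY REPETITION: MINIMAX INFERENCE ON NETWORK CAUSAL BOUNDS UNDER UNIT-LEVEL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exposure excluded from a network experiment stays excluded in every repetition. We show that repetition nevertheless adds identifying information when linear scientific restrictions hold for each unit, and we determine how much. Consider $n$ units, $R$ independent waves, outcomes in $[0,1]$, $s\ge2$ supported exposure cells with known probabilities at least $p$, dependency degree at most $\Delta$, and completion endpoints that are 1-Lipschitz in the sup norm. Put $\lambda=Rp$ and $L=1+\log\{n/(1+\Delta)\}$. In the worst case over such restrictions and designs, the minimax expected excess length of an interval covering the unit-level sharp set has order

$$\sqrt{\frac{\log(1+s/L)}{\lambda}}\quad\text{if }L\le s\lambda,\qquad\qquad \frac sR+\frac sL\log\frac{\mathrm eL}{s\lambda}\quad\text{if }L>s\lambda,$$

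truncated at one. The bounds match for all values of the five parameters, with constants depending only on the confidence level. With infinitely many units and binary outcomes, the worst-case distance between the $R$-wave identified set and the sharp set has order $1\wedge s/R$. For transformation-graph restrictions and normalized contrasts that are nonnegative on unsupported cells, it has order $1\wedge\sqrt s/R$. This distance can therefore vanish while each unit visits a vanishing fraction of the cells. For the same graph class, the finite-population rate is the displayed one with $\sqrt s$ in place of $s$, up to logarithmic factors.

**Keywords:** partial identification; network interference; repeated randomization; minimax inference; polynomial approximation; approximate degree.

## 1 Introduction

Guardrails give some policy-relevant exposures probability zero. Anonymous (2026) bounds their effects by completing the vector of population exposure means within a polytope of scientific restrictions. In that model, repetition improves precision and leaves the identified set unchanged. With a fixed number of cells, the sampling cost has order $\{(1+\Delta)/(nRp)\}^{1/2}$.

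The restrictions are often motivated by individual behavior. An analyst who believes that treated neighbors cannot lower average adoption may well believe it of every household. This assumption is stronger, and it gives a narrower sharp set: the average of the units' own completion intervals. A single wave cannot exploit it in general, since each unit shows one exposure. Repeated waves reveal how responses to different exposures vary together within a unit.

We ask how closely an honest interval can approach this sharp set. The number of cells is central to the question. Rich exposure mappings have many cells, and an experiment may end long before a unit has visited all of them.

The main result, Theorem 5.1, gives the minimax excess length up to constants, jointly in units, waves, cells, overlap, and dependence. It is a worst-case result over designs and over polytopes with Lipschitz endpoints. Units and waves are far from interchangeable: population size and dependence enter only through a logarithm, and an error of order $1\wedge s/R$ survives any number of units.

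Transformation graphs are quadratically easier. When the contrast is nonnegative on unsupported cells, their effective dimension is $\sqrt s$. This holds up to constants for identification (Theorem 3.2) and up to logarithms for every population size (Theorem 5.2).

## 2 Related Work

**Bounds without overlap.** We use the exposure framework of Aronow & Samii (2017), and take the completion polytope, transformation graph, and block experiments from Anonymous (2026). Appendix J of that paper mentions unit-level completions without analyzing inference for them. Khan et al. (2024) and Wang et al. (2026) derive sharp Lipschitz bounds. Ben-Michael (2025) and Khandamiryan & Semenova (2026) average linear programs over observed covariates; our heterogeneity is latent and satisfies no margin condition. Bounds that tighten with more observations per unit or covariate cell appear in Chernozhukov et al. (2013) and Lee & Weidner (2026).

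**Populations of parameters.** Polynomial approximation and moment matching are the standard tools for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). The closest statistical results concern $n$ coins tossed $t$ times each, where the rates $1/t$ and $(t\log n)^{-1/2}$ are known (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019; Musco et al., 2025). Liu (2027) extends them to real outcomes through multi-affine statistics. For fixed $s$ and $p$, Theorem 5.1 reduces to rates of this known form. The multivariate results in these papers do not give matching bounds in the dimension. Our contribution is the joint dependence on dimension and overlap, attained by convex endpoint maps, and its change under graph restrictions.

**Approximation and query complexity.** Our first kernel adapts the eigenfunction method of Yudin (1976), using the finite propagation argument of Cheeger et al. (1982). Our second uses squared-polynomial densities, as in Lasserre (2011). The square root comes from the approximate degree of OR (Nisan & Szegedy, 1994), whose dual form is bounded indistinguishability (Bogdanov et al., 2016). Lemma A.2(a) rewrites the quantum search recursion of Høyer et al. (2003) as a polynomial construction; see Bae (2026) for related quantum minimum finding. Lemma A.7(b) borrows the random-location idea of pattern matrices (Sherstov, 2011).

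## 3 Framework and Identification

We first describe what $R$ waves identify in an infinite population (Theorem 3.1). We then determine how fast this set approaches the sharp set (Theorem 3.2).

**Model and support.** The finite exposure set is $\mathcal E=\mathcal S\,\dot\cup\,\mathcal U$, with $\mathcal S=\{1,\dots,s\}$ and $s\ge2$. In wave $r$, a known design draws an assignment $T^{(r)}$, which gives unit $i$ the exposure $E_i^{(r)}$. We assume

$$\mathbb E\{Y_i^{(r)}\mid T^{(r)}\}=\nu_i(E_i^{(r)}),\qquad 0\le Y_i^{(r)}\le1 .$$

The probabilities $p_{ir}(e)=\mathbb P(E_i^{(r)}=e)$ are at least $p>0$ on $\mathcal S$ and zero on $\mathcal U$, so $sp\le1$. Waves are independent. A unit's *record* consists of its $R$ exposure–outcome pairs. Each record is pairwise independent of all but at most $\Delta\le n-1$ others. Write

$$\lambda=Rp,\qquad n_*=\frac n{1+\Delta},\qquad L=1+\log n_* .$$

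Throughout, $c$ and $C$ are positive absolute constants, and $\mathrm e$ is Euler's number.

**Unit-level completion.** A *specification* is a nonempty polytope $\mathcal P\subseteq[0,1]^{\mathcal E}$ and a contrast $\ell$. We assume $\nu_i\in\mathcal P$ for every $i$. The target is $n^{-1}\sum_i\ell^\top\nu_i$. Let $\mathcal M$ be the projection of $\mathcal P$ on the supported coordinates, and let $x_i\in\mathcal M$ be the projection of $\nu_i$. For $x\in\mathcal M$, define

$$\phi^-(x)=\min\{\ell^\top\nu:\nu\in\mathcal P,\ \nu_{\mathcal S}=x\},\qquad \phi^+(x)=\max\{\ell^\top\nu:\nu\in\mathcal P,\ \nu_{\mathcal S}=x\}.$$

Units can be completed separately, so the sharp set and its diameter are

$$\Theta=[\theta^-,\theta^+],\qquad \theta^\pm=\frac1n\sum_i\phi^\pm(x_i),\qquad\omega=\theta^+-\theta^- .$$

We study two classes, with no limit on the number of rows or unsupported cells.

- The **linear class** contains all specifications for which $\phi^-$ and $\phi^+$ are 1-Lipschitz in $\|\cdot\|_\infty$.
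- In the **graph class**, $\mathcal P$ is cut out of the cube by difference rows $\nu(v')-\nu(v)\le\mathrm{cost}(v,v')$ with nonnegative costs. In addition, $\|\ell\|_1\le1$ and $\ell\ge0$ on $\mathcal U$.

The graph class lies in the linear class (Lemma A.1). It covers Lipschitz and monotonicity restrictions and, after scaling, the comparison of any exposure distribution with a supported one. An outcome bound $M$ and a Lipschitz constant $\Gamma$ multiply the linear-class rates by $\Gamma M$.

**An infinite population.** Suppose response vectors are drawn from a law $Q$ on $\mathcal P$, independently of the exposures, and outcomes are binary. Let $\Theta_R(Q)$ collect the values $\int\ell^\top\nu\,dQ'$ over all laws $Q'$ on $\mathcal P$ that give a record the same distribution as $Q$ does. The sharp set is $\Theta_\infty(Q)=[\int\phi^-dQ,\int\phi^+dQ]$. Let $\varepsilon_D(f)$ be the best uniform error in approximating $f$ on its domain by a polynomial of total degree at most $D$.

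**Theorem 3.1** (The $R$-wave identified set)**.** *In this binary-outcome model, for every specification,*

$$\Theta_R(Q)=\Big[\sup_{F\le\phi^-}\int F\,dQ,\ \inf_{F\ge\phi^+}\int F\,dQ\Big],$$

*where $F$ ranges over polynomials of degree at most $R$ on $\mathcal M$. In particular, $\Theta_1(Q)=[\phi^-(\bar x),\phi^+(\bar x)]$ for $\bar x=\int x\,dQ$. The Hausdorff distance satisfies*

$$\sup_Q d_H\{\Theta_R(Q),\Theta_\infty(Q)\}=2\max\{\varepsilon_R(\phi^-),\varepsilon_R(\phi^+)\}.$$

This is classical moment duality. It shows that the interval of Anonymous (2026) is the first member of a decreasing sequence. The persistent nonidentification theorem of that paper uses identical units, for which all members coincide.

**Example 3.1** (A second wave identifies the target)**.** Let the target be the mean of an unsupported cell $u$, with $\nu(u)\ge\max(x_1,x_2)$. Half of the units have $x=(1,0)$ and half have $x=(0,1)$. Then $\Theta_1=[1/2,1]$. The minorant $\{x_1+x_2+(x_1-x_2)^2\}/2$ gives $\Theta_2=\{1\}$.

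**Theorem 3.2** (Identification by repetition)**.** *In the same model, for all $s\ge2$ and $R\ge1$, with absolute constants,*

$$\sup_{(\mathcal P,\ell)}\ \sup_Q\ d_H\{\Theta_R(Q),\Theta_\infty(Q)\}\asymp\begin{cases}1\wedge s/R&\text{over the linear class},\\ 1\wedge\sqrt s/R&\text{over the graph class}.\end{cases}$$

*The lower bounds persist if a unit's exposures are chosen from $\mathcal S$ using its earlier outcomes.*

**Why a square root appears.** Graph endpoints are weighted sums of maxima. A maximum exceeds a threshold when one of $s$ coordinates does, and this OR can be approximated in degree $O(\sqrt s)$. Every monomial of that degree is estimable from the units that happened to visit the required cells. General polytopes can encode error-correcting codes, which force degree proportional to $s$.

## 4 Estimation and Polynomial Inference

A finite population requires polynomials that are both accurate and stable to estimate. Theorem 4.1 measures stability through derivatives, and Theorem 4.2 constructs the polynomials.

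Define the score vector $V_{ir}\in\mathbb R^s$ by $V_{ir}(e)=\mathbf 1\{E_i^{(r)}=e\}Y_i^{(r)}/p_{ir}(e)$. Write $(R)_j=R!/(R-j)!$, and let $\|\nabla^jF\|$ be the Hilbert–Schmidt norm of the $j$th derivative tensor. For a polynomial $F$ of degree at most $R$, put

$$\widehat F_i=\sum_{j=0}^R\frac1{(R)_j}\sum_{r_1<\dots<r_j}\nabla^jF(0)[V_{ir_1},\dots,V_{ir_j}],\qquad \mathsf V(F)=\sup_{x\in[0,1]^s}\sum_{j\ge1}\frac{(\mathrm e/\lambda)^j}{j!}\|\nabla^jF(x)\|^2 .$$

**Theorem 4.1** (Cross-wave estimation and coverage)**.** *In the finite-population model, $\mathbb E\widehat F_i=F(x_i)$ and $\operatorname{Var}\widehat F_i\le\mathsf V(F)$. Suppose $F^\pm$ have degree at most $R$, lie within $\beta$ of $\phi^\pm$ on $\mathcal M$, and satisfy $\mathsf V(F^\pm)\le v$. With $\varrho=\beta+\sqrt{2v/(\alpha n_*)}$, the interval*

$$\widehat I=\Big[\frac1n\sum_i\widehat F_i^--\varrho,\ \frac1n\sum_i\widehat F_i^++\varrho\Big]$$

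*satisfies $\mathbb P(\Theta\subseteq\widehat I)\ge1-\alpha$ and $\mathbb E(\operatorname{diam}\widehat I-\omega)_+\le4\beta+5\sqrt{v/(\alpha n_*)}$.*

**Theorem 4.2** (Stable approximation in growing dimension)**.** *Let $f$ be 1-Lipschitz in $\|\cdot\|_\infty$ on a subset of $[0,1]^s$.*

*(a) For each integer $1\le D\le R$, some polynomial $F$ of degree at most $D$ satisfies*

$$|F-f|\le\frac{Cs}D,\qquad \mathsf V(F)\le\frac{4s}{D^2}\Big(1+\frac{\mathrm e^2D}{s\lambda}\Big)^D .$$

*(b) For each integer $1\le k\le s$, some polynomial $F$ of degree at most $R$ satisfies*

$$|F-f|\le\frac C{\sqrt\lambda}\Big\{\sqrt{\log(1+s/k)}+6^k2^{-R/2}\Big\},\qquad \mathsf V(F)\le\frac{C\,36^k}\lambda .$$

**Why the kernels are squares.** Smoothing each coordinate separately requires control of the largest of $s$ displacements, which costs a logarithm. We start from a function supported in a cube, truncate its total frequency or total Hermite degree, and square it. The result is a probability kernel that stays near the cube and has controlled derivatives of every order.

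## 5 Statistical Guarantees

We show that these intervals are optimal over the linear class (Theorem 5.1), and then treat transformation graphs (Theorem 5.2).

Fix $\alpha\in(0,1/2]$. Given a specification and a design, call $\widehat I$ *honest* if it covers $\Theta$ with probability at least $1-\alpha$ under every data law $P$ in the finite-population model. For either class, define

$$\mathfrak R=\sup_{\text{specification, design}}\ \inf_{\widehat I\text{ honest}}\ \sup_P\ \mathbb E_P(\operatorname{diam}\widehat I-\omega)_+ .$$

For $1\le t\le s$, let

$$\Psi(t)=1\wedge\begin{cases}\sqrt{\log(1+t/L)/\lambda},&L\le t\lambda,\\[2pt] \dfrac tR+\dfrac tL\log\dfrac{\mathrm eL}{t\lambda},&L>t\lambda.\end{cases}$$

**Theorem 5.1** (Minimax excess length)**.** *For all $n,R\ge1$, $s\ge2$, $0<p\le1/s$, and $0\le\Delta\le n-1$,*

$$c\,\Psi(s)\le\mathfrak R_{\rm lin}\le C\alpha^{-1/2}\,\Psi(s).$$

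*The interval of Theorem 4.1 attains the upper bound. The lower bound needs only one unsupported cell and binary outcomes.*

The rate has four principal regimes. In the table, $\delta\in(0,1)$ is fixed.

| Population size | Order of $\Psi(s)$, truncated at one |
|---|---|
| $L\le s^{1-\delta}$ | $\sqrt{(\log s)/\lambda}$ |
| $s\le L\le s\lambda$ | $\sqrt{s/(\lambda L)}$ |
| $s\lambda<L\le R$ | $(s/L)\log\{\mathrm eL/(s\lambda)\}$ |
| $L\ge R\log\{\mathrm e/(sp)\}$ | $s/R$ |

The first rate is already attained with one unit. Pooling therefore leaves the worst-case order unchanged until the effective population size is nearly exponential in $s$.

**Why units enter through a logarithm.** Averaging divides variance by $n_*$, so a unit-level statistic may have variance of order $\mathrm e^L$ times its squared bias. Theorem 4.2 spends this allowance on reducing bias. Conversely, populations whose records differ by much less than $\mathrm e^{-L}$ in total variation cannot be distinguished.

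For graphs it is convenient to drop the logarithms from $\Psi$. Put

$$\Lambda=\log(2R/p),\qquad d_t=1+\frac{L\wedge R}t,\qquad\bar\Psi(t)=\frac1{d_t+\sqrt{\lambda d_t}} .$$

Comparing the two cases in the definition of $\Psi$ gives $c\bar\Psi(t)\le\Psi(t)\le C\Lambda\bar\Psi(t)$.

**Theorem 5.2** (Square-root law for transformation graphs)**.** *For the same parameter values, the graph class satisfies the following.*

*(i) $c\Lambda^{-3}\,\bar\Psi(\sqrt s)\le\mathfrak R_{\rm graph}\le C\alpha^{-1/2}\Lambda^3\,\bar\Psi(\sqrt s)$.*

*(ii) If $L\le s^{1/2-\delta}$ for some $\delta\in(0,1/2)$, then $\mathfrak R_{\rm graph}\asymp_{\alpha,\delta}1\wedge\sqrt{(\log s)/\lambda}$.*

*(iii) If $n_*$ is sufficiently large in terms of $(s,R,p)$, then $\mathfrak R_{\rm graph}\asymp_\alpha1\wedge\sqrt s/R$.*

*All lower bounds hold for a single unsupported cell that dominates every supported cell.*

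## 6 Discussion

The value of repetition depends on the level at which restrictions hold. Under unit-level restrictions, each additional wave identifies another order of joint moments. In the worst case, coming within a small $\epsilon$ of the sharp set takes order $s/\epsilon$ waves for the linear class and $\sqrt s/\epsilon$ for the graph class. Theorems 5.1 and 5.2 show that reaching these limits can require very large populations.

The results are worst-case statements. Affine endpoints are easier, and the lower bounds use outcome noise. The hardest linear specifications have exponentially many rows, and we do not claim that the estimators are efficiently computable. The graph rate is determined only up to logarithms outside cases (ii) and (iii). The square-root law is not established for contrasts with mixed signs on unsupported cells.

## A Auxiliary Lemmas

Two laws *match to degree $D$* if they give the same integral to every polynomial of total degree at most $D$. On a Boolean cube, their marginals on any $D$ coordinates then agree. We use five standard facts.

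**(F1) Duality.** For continuous $f$ on a compact set, the maximum of $\int f\,d(\pi_+-\pi_-)$ over laws matching to degree $D$ is $2\varepsilon_D(f)$. This follows from the Hahn–Banach theorem, as in Lepski et al. (1999).

**(F2) Polynomial inequalities** (Borwein & Erdélyi, 1995). If $\deg q\le d$ and $|q|\le1$ on $[-1,1]$, then $|q'(t)|\le d/\sqrt{1-t^2}$ and $|q^{(j)}(0)|\le d^j$. For $u\ge0$, $|q(1+u)|\le T_d(1+u)\le\mathrm e^{d\sqrt{2u}}$, where $T_d$ is the Chebyshev polynomial.

**(F3) Gaussian inequalities** (Bakry et al., 2014). Under the standard Gaussian law, $\operatorname{Var}u\le\mathbb E|\nabla u|^2$ and $\operatorname{Ent}(u^2)\le2\mathbb E|\nabla u|^2$. Polynomials of degree at most $k$ satisfy $\mathbb Eq^4\le9^k(\mathbb Eq^2)^2$.

**(F4) Amplification.** Suppose a $[0,1]$-valued polynomial is at most $a_0$ on one set and at least $a_1$ on another, for absolute constants $a_0<a_1$. For $\delta\le1/2$, composition with a binomial tail probability of degree $C\log(1/\delta)$ replaces these levels by $\delta$ and $1-\delta$. Applying this to a Jackson approximation of a ramp gives, for $t\in[0,1]$ and $\eta\in(0,1]$, a *step polynomial* $g_{t,\eta,\delta}:[-2,2]\to[0,1]$. It has degree at most $C\eta^{-1}\log(1/\delta)$, is at most $\delta$ on $[-2,t]$, and is at least $1-\delta$ on $[t+\eta,2]$.

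**(F5) Approximate degree** (Nisan & Szegedy, 1994). The least degree needed to approximate OR on $\{0,1\}^m$ within $1/3$ has order $\sqrt m$. By (F4), the same holds for any fixed error in $(0,1/2)$. By (F1), there are therefore an integer $K\ge c\sqrt m$ and laws $\mu_\pm$ matching to degree $K-1$, with $\mu_+(b\ne0)-\mu_-(b\ne0)\ge0.9$.

### A.1 Graph endpoints

Write $\operatorname{mx}(y)=\max_e(y_e)_+$ for $y\in[-1,1]^s$.

**Lemma A.1** (Closed form)**.** *For a graph specification, let $\bar c(v,v')$ be the shortest-path cost, capped at one. Define*

$$\underline\nu_v(x)=\max_{e\in\mathcal S}\{x_e-\bar c(v,e)\}_+,\qquad\overline\nu_v(x)=1-\max_{e\in\mathcal S}\{1-x_e-\bar c(e,v)\}_+ .$$

*Then $\phi^-=\ell^\top\underline\nu$ and $\phi^+=\ell^\top\overline\nu$ on $\mathcal M$. Both are 1-Lipschitz.*

*Proof.* This is the McShane–Whitney extension. Summing rows along paths shows that every completion lies between $\underline\nu$ and $\overline\nu$. For $x\in\mathcal M$, this and the choice $e=v$ show that both vectors equal $x$ on $\mathcal S$. The triangle inequality for $\bar c$ shows that both satisfy all rows. Now use $\ell\ge0$ on $\mathcal U$ and $\|\ell\|_1\le1$. □

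**Lemma A.2** (Approximating a maximum)**.** *(a) $\varepsilon_D(\operatorname{mx})\le C\sqrt s/D$.*

*(b) For each integer $N\ge2$, there are positive integers $k\le C\sqrt s\log N$ and $d\le CN\log(sN)$ and a polynomial $F$ of degree at most $kd$ such that, on $[-1,1]^s$,*

$$|F-\operatorname{mx}|\le3/N,\qquad\|\nabla^jF\|\le(s+1)^k(\sqrt k\,d)^j .$$

*Proof.* (a) We first build a test of $\operatorname{mx}\le t$ against $\operatorname{mx}\ge t+\eta$. Let $w_j=\prod_{i=0}^jg_{t,\eta,100^{-i-1}}$ and $S_j=s^{-1}\sum_ew_j(y_e)$. Define

$$A_0=1,\qquad P_j=A_j^2S_j,\qquad A_{j+1}=A_j(3-4P_j).$$

Since $S_{j+1}\le S_j$, induction gives $0\le P_{j+1}\le P_j(3-4P_j)^2\le1$ and $|A_j|\le3^j$. Also $\deg A_{j+1}\le3\deg A_j+C(j+1)^2/\eta$, so $\deg P_j\le C3^j/\eta$.

Let $J=\lceil\log_9s\rceil$. If $\operatorname{mx}\le t$, then $\sum_jP_j\le\sum_j9^j100^{-j-1}<0.011$. If $\operatorname{mx}\ge t+\eta$, then $\sum_{j\le J}P_j>0.1$. Otherwise $A_J\ge3^J(1-0.4/3)$ and $S_J\ge0.98/s$, which give the contradiction $P_J>0.1$.

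Hence $1-\prod_{j\le J}(1-P_j)$ is below $0.011$ in the first case and above $0.09$ in the second. By (F4), we obtain a $[0,1]$-valued test with error $\delta$ and degree at most $C\sqrt s\,\eta^{-1}\log(1/\delta)$.

Treat such tests as success probabilities of independent coins, and search $[0,1]$ in $m$ stages. At stage $j=0,\dots,m-1$, the current interval has length $\eta_j=(2/3)^j$. Test between its two trisection points with error $3^{-(m-j)}$. Discard the left third on success and the right third otherwise. Output the final midpoint.

If $\operatorname{mx}$ first leaves the interval at stage $j$, the error is at most $\eta_j$. The expected error is thus at most $\eta_m+\sum_j3^{-(m-j)}\eta_j\le2\eta_m$. The expected output is a polynomial in $y$ of degree at most $C\sqrt s\sum_j(m-j)/\eta_j\le C\sqrt s/\eta_m$. Take the largest $m\ge0$ permitted by $D$.

(b) Put $\eta=1/N$. By (F4) and (F5), some multilinear polynomial $O$ of degree $k\le C\sqrt s\log N$ takes values in $[0,1]$ and is within $\eta$ of OR on $\{0,1\}^s$. Let $g_l=g_{l\eta,\eta,\eta/s}$, let $d$ bound their degrees, and set

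$$F(y)=\eta\sum_{l=0}^{N-1}O\{g_l(y_1),\dots,g_l(y_s)\}.$$

By multilinearity, the $l$th summand is within $\eta$ of $1-\prod_e\{1-g_l(y_e)\}$. It is therefore at most $2\eta$ if $\operatorname{mx}\le l\eta$, and at least $1-2\eta$ if $\operatorname{mx}\ge(l+1)\eta$. At most one $l$ satisfies neither condition, so $|F-\operatorname{mx}|\le3\eta$.

The Fourier expansion of $O$ writes each summand as a combination of at most $(s+1)^k$ products $\prod_{e\in T}\{1-2g_l(y_e)\}$, with $|T|\le k$ and coefficients in $[-1,1]$. The $j$th derivative tensor of such a product has at most $k^j$ nonzero entries. Each is at most $d^j$ in absolute value, by (F2) on the intervals $[y_e-1,y_e+1]$. □

### A.2 Hard specifications

Call $f(z)=\max_{\rho\in\mathcal D}\rho^\top z$ a *maximum of averages* if $\mathcal D$ is a finite set of probability vectors. Take one unsupported cell $u$, the target $\nu(u)$, and the rows $\rho^\top\nu_{\mathcal S}\le\nu(u)$. This is a linear specification with $\mathcal M=[0,1]^s$, $\phi^-=f$, and $\phi^+=1$. The *star* $f(z)=\max_ez_e$ is a graph specification.

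We parametrize $x=(\mathbf 1+z)/2$ with $z\in\mathcal Z=[-1,1]^{s-1}\times\{0\}$. Then $\phi^-(x)=\{1+f(z)\}/2$.

**Lemma A.3** (Code pair)**.** *For each $k\ge1$, there are a maximum of averages $f_0$ on $\mathbb R^{128k}$ and laws $\mu_\pm$ on $\{0,1\}^{128k}$ that match to degree $k$, with $\int f_0\,d(\mu_+-\mu_-)\ge1/4$.*

*Proof.* Greedy packing and Hoeffding's inequality give at least $\mathrm e^{8k}$ words in $\{0,1\}^{64k}$ at pairwise distance at least $16k$. Polynomials of degree at most $k$ on this cube span a space of dimension at most $(64\mathrm e)^k<\mathrm e^{8k}$. Some nonzero signed measure on the words therefore annihilates them.

Normalize its positive and negative parts and map $v\mapsto(v,\mathbf 1-v)$ to obtain $\mu_\pm$. Put $f_0(y)=\max_{b\in\operatorname{supp}\mu_+}b^\top y/(64k)$. This equals one on $\operatorname{supp}\mu_+$ and is at most $3/4$ on $\operatorname{supp}\mu_-$. □

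**Lemma A.4** (Approximation lower bounds)**.** *On $\mathcal Z$, some maximum of averages satisfies $\varepsilon_D(f)\ge c(1\wedge s/D)$ for all $D\ge1$. The star satisfies $\varepsilon_D(f)\ge c(1\wedge\sqrt s/D)$.*

*Proof.* It suffices to show, for any maximum of averages, that

$$\varepsilon_k(f)\ge1/8\ \text{ and }\ D\ge k\ge1\quad\Longrightarrow\quad\varepsilon_D(f)\ge ck/D.\tag{1}$$

Indeed, for large $s$ the hypothesis holds with $k\ge cs$ by Lemma A.3, and with $k\ge c\sqrt s$ for the star by (F5). For bounded $s$, use the star and $k=1$, since $\varepsilon_1\{(z_1)_+\}=1/4$.

Let $q=\sum_jq_j$ be a best approximation of degree $D$, split into homogeneous parts, and let $\epsilon$ be its error. Fix $v\in\mathcal Z$. Put $u(t)=\{q(tv)-q(0)\}/t$ and $U=\max_{[-1,1]}|u|$.

Since $|f(tv)|\le|t|$, we have $|u(t)|\le1+8\epsilon D$ when $1/(4D)\le|t|\le1$. By (F2), $|u'|\le2DU$ on $[-1/2,1/2]$. Thus $U\le1+8\epsilon D+U/2$, and $U\le2+16\epsilon D$. Again by (F2), $|q_{j+1}(v)|\le UD^j/j!$.

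Let $a=k/(300D)$. The polynomial $a^{-1}\sum_{j\le k}q_j(av)$ has degree at most $k$ in $v$. Because $f(av)=af(v)$, its distance from $f(v)$ is at most

$$\frac\epsilon a+(2+16\epsilon D)\sum_{j\ge k}\Big(\frac{\mathrm eDa}j\Big)^j\le\frac\epsilon a+2(2+16\epsilon D)100^{-k}\le\frac{2\epsilon}a+0.04 .$$

This bound must be at least $1/8$, so $\epsilon\ge0.04a$. This proves (1). □

**Lemma A.5** (One-sided pairs)**.** *For each $d\ge1$, and for either property below, there are laws $\varpi_0,\varpi_1$ on $[-1,1]$ that match to degree $d$ and have that property.*

*(a) $\varpi_0((0,1])=0$ and $\varpi_1(\{1\})\ge6^{-d}$.*

*(b) For a given integer $j\ge2$ and $h=1/(18dj^2)$: $\varpi_1(\{h\})\ge1/3$, while $\varpi_0((0,1])$ and $\varpi_1((h,1])$ are at most $3\cdot2^{-j}$.*

*Proof.* Suppose every polynomial $q$ of degree at most $d$ satisfies

$$|q(h)|\le B_0\|q\|_{[-1,0]}+B_1\|q\|_{[-1,1]}.\tag{2}$$

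By Hahn–Banach, $q(h)=\int q\,d(\sigma_0+\sigma_1)$ for signed measures $\sigma_0$ on $[-1,0]$ and $\sigma_1$ on $[-1,1]$, of norms at most $B_0$ and $B_1$. The measures $\sigma_0^++\sigma_1^+$ and $\delta_h+\sigma_0^-+\sigma_1^-$ have equal moments to degree $d$. Their common mass lies in $[1,B_0+B_1]$. Normalize them to obtain $\varpi_0$ and $\varpi_1$.

For (a), (F2) gives (2) with $h=1$, $B_0=T_d(3)\le6^d$, and $B_1=0$.

For (b), let $w=1/(2d)$. By (F2), the degree-$j$ Taylor polynomial $\tilde q$ of $q$ at zero is within $2^{-j}\|q\|_{[-1,1]}$ of $q$ on $[-w,w]$. Also $|\tilde q(h)|\le\mathrm e^{2j\sqrt{h/w}}\|\tilde q\|_{[-w,0]}\le2\|\tilde q\|_{[-w,0]}$. Hence (2) holds with $B_0=2$ and $B_1=3\cdot2^{-j}$. □

### A.3 Block experiments

Split the units into $\lceil n_*\rceil$ blocks of size at most $1+\Delta$. Independently across blocks and waves, a block receives each cell $e<s$ with probability $p$, and cell $s$ otherwise. Its units share a parameter $z\in\mathcal Z$ and one Bernoulli outcome with mean $(1+z_e)/2$.

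Let $P_\pi$ be the law of a block's record when $z\sim\pi$. For two priors $\pi_\pm$, write $\mathrm{TV}$ for the total variation distance between $P_{\pi_+}$ and $P_{\pi_-}$. The one-wave likelihood ratio against $z=0$ is $1+z_E(2Y-1)$. With $\sigma=\pi_+-\pi_-$, Cauchy–Schwarz gives

$$4\,\mathrm{TV}^2\le\iint(1+p\,z^\top z')^R\,d\sigma(z)\,d\sigma(z').\tag{3}$$

**Lemma A.6** (Reduction to two priors)**.** *Let $f$ be a maximum of averages, with $\gamma=\int f\,d\sigma>0$. Suppose $\mathrm{TV}\le\mathrm e^{-L}/10$ and $\operatorname{Var}_{\pi_\pm}f\le n_*\gamma^2/160$. Then every honest interval has worst-case expected excess length at least $\gamma/20$.*

*Proof.* Draw the block parameters independently from $\pi_+$ or from $\pi_-$. Since $\lceil n_*\rceil\le\mathrm e^L$, the two laws of the full data are within $1/10$ in total variation. Let $\bar\theta_\pm$ be the prior means of $\theta^-$, which differ by $\gamma/2$. Block weights are at most $1/n_*$, so Chebyshev's inequality gives $|\theta^--\bar\theta_\pm|\le\gamma/8$ with probability at least $0.9$.

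By honesty, $\widehat I\supseteq[\bar\theta_-+\gamma/8,1]$ with probability at least $0.4$ under the minus prior, and hence at least $0.3$ under the plus prior. Under the plus prior, this event and $\theta^-\ge\bar\theta_+-\gamma/8$ hold together with probability at least $0.2$. The excess length is then at least $\gamma/4$. □

**Lemma A.7** (Three indistinguishability bounds)**.** *Let $0<a\le1$.*

*(a) Suppose $\pi_\pm$ are supported on $a\mathcal Z$ and match to degree $D$. If $D\ge R$, then $\mathrm{TV}=0$. If $y=\mathrm e\lambda sa^2/D\le1/2$, then $\mathrm{TV}^2\le y^D$.*

*(b) Let $\mu_\pm$ on $\{0,1\}^m$ match to degree $k\ge1$, with $m<s$. Form $m$ disjoint groups of $t=\lfloor(s-1)/m\rfloor$ cells other than $s$. Draw $b\sim\mu_\pm$, set $z_e=ab_l$ at an independent uniform cell of group $l$, and set all other coordinates to zero. If $y=4\mathrm em^2\mathrm e^{\lambda a^2}/(ks)\le1/2$, then $\mathrm{TV}^2\le y^k$.*

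*(c) Let $\mu_\pm$ on $\{0,1\}^{s-1}$ match to degree $K-1$, and let $\varpi_0,\varpi_1$ on $[-1,1]$ match to degree $d$. Draw $b\sim\mu_\pm$, and then draw $z_e/a\sim\varpi_{b_e}$ independently. For every $\vartheta\ge1$,*

$$\mathrm{TV}\le\big(s\,\vartheta^{-d}\,\mathrm e^{\vartheta^2a^2\lambda/2}\big)^K .$$

*Proof.* (a) Expand (3) binomially. The terms of order at most $D$ vanish, leaving $\mathrm{TV}^2\le\sum_{j>D}\binom Rj(psa^2)^j\le\sum_{j>D}y^j$.

(b) In (3), condition on the locations chosen for $z$ and $z'$. Let $T$ be the set of groups where they coincide. The integrand depends on $b$ only through $b_T$, so its integral vanishes if $|T|\le k$. Otherwise the integral is at most $4\mathrm e^{\lambda a^2|T|}$. Since $t\ge s/(4m)$,

$$\mathrm{TV}^2\le\sum_{j>k}\binom mjt^{-j}\mathrm e^{\lambda a^2j}\le\sum_{j>k}y^j .$$

(c) Condition on the exposures, with $N_e$ visits to cell $e$. Given $b$, outcomes in different cells are independent. Let $\eta_e$ be the total variation distance between their two possible laws in cell $e$. The calculation in (a), for one coordinate observed $N_e$ times, gives

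$$\eta_e^2\le\sum_{j>d}\binom{N_e}ja^{2j}\le\vartheta^{-2d}(1+\vartheta^2a^2)^{N_e}.$$

Each of the two laws is a mixture of a common component, with weight $1-\eta_e$, and a component depending on $b_e$. The set of cells using the second component is independent of $b$. When it has fewer than $K$ elements, the data have the same law under both priors. A union bound over sets of $K$ cells gives

$$\mathrm{TV}\le s^K\vartheta^{-dK}\,\mathbb E(1+\vartheta^2a^2/2)^{N_1+\dots+N_K}.$$

The exponent is binomial with parameters $(R,Kp)$, which proves the claim. □

## B Proofs of Main Results

### B.1 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* The probability of a record with supported exposures is a positive design factor times

$$\int\prod_rx_{e_r}^{y_r}(1-x_{e_r})^{1-y_r}\,dQ.$$

These integrands span the polynomials of degree at most $R$. Two laws are therefore observationally equivalent exactly when their $x$-marginals match to degree $R$. The laws equivalent to $Q$ form a compact convex set, so $\Theta_R(Q)$ is a closed interval. Completing each $x$ optimally shows that its lower endpoint is the minimum of $\int\phi^-dQ'$ over matching marginals.

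For continuous $g$ on $\mathcal M$, let $G(g)=\sup_{F\le g}\int F\,dQ$. Every matching $Q'$ has $\int\phi^-dQ'\ge G(\phi^-)$. The functional $G$ is superlinear, so Hahn–Banach gives a linear functional that dominates $G$ and equals it at $\phi^-$. This functional is positive and agrees with $Q$ on polynomials of degree at most $R$. It is therefore a matching law attaining the bound. The upper endpoint is symmetric.

For $R=1$, the polyhedral convex function $\phi^-$ is the supremum of its affine minorants, and likewise for $-\phi^+$. The formula for the Hausdorff distance is (F1). □

*Proof of Theorem 3.2.* By Theorem 3.1, it suffices to bound $\varepsilon_R(\phi^\pm)$. A constant has error at most $1/2$. The other upper bounds follow from Theorem 4.2(a), proved below, and from Lemmas A.1 and A.2(a). Lemma A.4 gives the lower bounds. Adaptive assignment changes only the design factor in a record's probability, so matching laws remain equivalent. □

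### B.2 Proof of Theorem 4.1

*Proof.* Fix a unit and drop its index. The scores $V_r$ are independent with mean $x$. The matrix $\mathbb EV_rV_r^\top$ is diagonal with entries at most $1/p$, so $\operatorname{Cov}V_r\preceq I/p$.

The statistic $\widehat F$ is symmetric, affine in each score, and equal to $F(v)$ when all scores equal $v$. By polarization, these properties determine it. Hence it also equals

$$\sum_{j=0}^R\frac1{(R)_j}\sum_{r_1<\dots<r_j}\nabla^jF(x)[V_{r_1}-x,\dots,V_{r_j}-x].$$

The terms with $j\ge1$ are centered and mutually orthogonal. Each tensor contraction has second moment at most $p^{-j}\|\nabla^jF(x)\|^2$. Since $(R)_j\ge(R/\mathrm e)^j$,

$$\operatorname{Var}\widehat F\le\sum_{j=1}^R\frac{\|\nabla^jF(x)\|^2}{j!\,(R)_j\,p^j}\le\mathsf V(F).$$

Each unit is correlated with at most $\Delta$ others. Each average in $\widehat I$ thus has variance at most $v/n_*$ and bias at most $\beta$. Chebyshev's inequality gives coverage. The expected excess length is at most $2\varrho+2\beta+2\sqrt{v/n_*}$. □

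### B.3 Proof of Theorem 4.2

Extend $f$ to $\mathbb R^s$ with the same Lipschitz constant. Then $\|\nabla f\|_2\le\|\nabla f\|_1\le1$ almost everywhere. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$.

We use two elementary bounds. If $F$ is the degree-$D$ Taylor polynomial of $H$ at zero, then on $[0,1]^s$,

$$\|\nabla^j(H-F)\|\le\frac{s^{l/2}}{l!}\sup\|\nabla^{D+1}H\|,\qquad 0\le j\le D,\quad l=D+1-j.\tag{4}$$

Also, $(D)_j\ge(D/\mathrm e)^j$ implies

$$\sum_{j\le D}\frac{u^j}{j!}\le\Big(1+\frac{\mathrm eu}D\Big)^D,\qquad u\ge0.\tag{5}$$

*Proof of (a).* **Kernel.** Put $W=D/(3\sqrt s)$ and $h=9\sqrt s/W$. Let $\zeta_0(y)=\prod_eh^{-1/2}\cos\{\pi y_e/(2h)\}$ on $[-h,h]^s$, and zero elsewhere. Then $\|\zeta_0\|_2=1$ and $\|\nabla\zeta_0\|_2^2=s\pi^2/(4h^2)$.

Define $\zeta_1$ by the Fourier multiplier $\hat\zeta_1(\xi)=\chi(|\xi|/W)\hat\zeta_0(\xi)$. By Plancherel's theorem and Markov's inequality, $\|\zeta_1\|_2^2\ge1-4\pi^2/81\ge1/2$.

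Write $\chi(u)=\int w(t)\cos(tu)\,dt$ with $w$ a Schwartz function. Then $\zeta_1=\int w(t)u_t\,dt$, where $\hat u_t=\cos(t|\xi|/W)\hat\zeta_0$ and $\|u_t\|_2\le1$. The function $u_t$ is the solution of the wave equation at time $t/W$ with initial data $(\zeta_0,0)$. By finite propagation speed, it is supported within distance $|t|/W$ of the cube. Minkowski's inequality gives

$$\big\|\,\|y\|_\infty\,\zeta_1\big\|_2\le\int|w(t)|\,(h+|t|/W)\,dt\le Ch .$$

Let $\zeta=\zeta_1/\|\zeta_1\|_2$ and $H=f*\zeta^2$. Then $|H-f|\le\int\|y\|_\infty\zeta^2\le Cs/D$.

**Derivatives.** The spectrum of $\zeta$ lies in the ball of radius $W/2$, so $\int\|\nabla^i\zeta\|^2\le(W/2)^{2i}$. The Leibniz rule and Cauchy–Schwarz give $\int\|\nabla^i(\zeta^2)\|\le W^i$. Placing one derivative on $f$ yields $\|\nabla^jH\|\le W^{j-1}$ for all $j\ge1$.

**Truncation.** Let $F$ be the degree-$D$ Taylor polynomial of $H$. By (4),

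$$\|\nabla^j(H-F)\|\le W^{j-1}\frac{(D/3)^l}{l!}\le W^{j-1}2^{-l}\mathrm e^{2D/3}\le(2W)^{j-1}.$$

The case $j=0$ gives the error bound. For $j\ge1$ we obtain $\|\nabla^jF\|\le2(D/\sqrt s)^{j-1}$. Now (5), with $u=\mathrm eD^2/(s\lambda)$, bounds $\mathsf V(F)$. □

*Proof of (b).* **Kernel.** Let $Z$ be standard Gaussian in $\mathbb R^s$, and put $h=C_0\sqrt{\log(1+s/k)}$. Let $\zeta$ be $\chi(\cdot/h)$, normalized in Gaussian $L^2(\mathbb R)$. The function $\mathcal N\zeta=-\zeta''+t\zeta'$ is bounded by an absolute constant and vanishes for $|t|\le h/4$. For a large absolute $C_0$,

$$\mathbb E(\mathcal N\zeta)^2\le C\mathrm e^{-h^2/32}\le k/(2s).$$

Let $q_0(z)=\prod_e\zeta(z_e)$. Its squared orthonormal Hermite coefficients form a product probability law on multi-indices. Since $\mathcal N$ multiplies a Hermite polynomial by its degree, each coordinate of the multi-index has second moment at most $k/(2s)$. These coordinates are nonnegative integers, so their sum $J$ satisfies $\mathbb EJ\le k/2$ and $\operatorname{Var}J\le k/2$.

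Let $q_1$ be the projection of $q_0$ on degree at most $k$, and put $u=q_0-q_1$. Then

$$\mathbb Eu^2=\mathbb P(J>k)\le\min\{1/2,\,2/k\},\qquad\mathbb E|\nabla u|^2=\mathbb E[J;\,J>k]\le\frac4k\operatorname{Var}J\le2 .$$

Since $\mathbb E\exp(\|Z\|_\infty^2/4)\le\sqrt2s$, the entropy inequality and (F3) give

$$\tfrac14\,\mathbb E\big[u^2\|Z\|_\infty^2\big]\le\operatorname{Ent}(u^2)+\mathbb Eu^2\,\log(\sqrt2s)\le4+\frac2k\log(\sqrt2s)\le Ch^2 .$$

The function $q_0$ is supported in $[-h,h]^s$. Hence $q=q_1/\|q_1\|_2$ satisfies $\mathbb Eq^2=1$ and $\mathbb E[q^2\|Z\|_\infty]\le Ch$. Set

$$\tau^2=100/\lambda,\qquad H(x)=\mathbb E\big[f(x+\tau Z)\,q(Z)^2\big].$$

Then $|H-f|\le C\tau h$.

**Derivatives.** Let $g_{\mathbf b}$ and $f_{\mathbf c}$ be the orthonormal Hermite coefficients of $q^2$ and of $z\mapsto f(x+\tau z)$. Gaussian integration by parts gives

$$\frac{\tau^{|\mathbf a|}\,\partial^{\mathbf a}H(x)}{\sqrt{\mathbf a!}}=\sum_{|\mathbf b|\le2k}g_{\mathbf b}\binom{\mathbf a+\mathbf b}{\mathbf a}^{1/2}f_{\mathbf a+\mathbf b}.$$

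Square and sum over $|\mathbf a|=j\ge1$. Cauchy–Schwarz, Vandermonde's identity, and (F3) yield

$$\frac{\tau^{2j}}{j!}\|\nabla^jH(x)\|^2\le\mathbb Eq^4\sum_{j\le|\mathbf c|\le j+2k}\binom{|\mathbf c|}jf_{\mathbf c}^2\le9^k\,2^{j+2k}\,\tau^2 .$$

Thus $\|\nabla^jH\|^2\le A^2j!\,\kappa^j$, where $A=6^k\tau$ and $\kappa=\lambda/50$.

**Truncation.** Let $F$ be the degree-$R$ Taylor polynomial of $H$. Since $\kappa s\le R/50$, we have $(\kappa s)^l/l!\le8^{-l}\mathrm e^{8\kappa s}\le8^{-l}2^R$. By (4),

$$\|\nabla^j(H-F)\|^2\le A^2j!\,\kappa^j\binom{R+1}j\frac{(\kappa s)^l}{l!}\le A^2j!\,(8\kappa)^j\,2^{-R}.$$

The case $j=0$ gives the error bound. For $j\ge1$, $\|\nabla^jF\|^2\le4A^2j!(8\kappa)^j$. Therefore $\mathsf V(F)\le4A^2\sum_{j\ge1}(8\mathrm e/50)^j\le4A^2$. □

### B.4 Proof of Theorem 5.1

*Upper bound.* By Theorem 4.1, it suffices to approximate each endpoint with degree at most $R$, error at most $C\Psi(s)$, and $\mathsf V\le C\Psi(s)^2\mathrm e^L$. A constant suffices when $\Psi(s)\ge1/2$. In the remaining cases, the integers $D$ below are positive.

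- If $L\le s\lambda$ and $L\le s$, use Theorem 4.2(b) with $k=\lceil L/6\rceil$. Here $36^k\le36\cdot2^L\le36\cdot2^R$.
- If $s<L\le s\lambda$, use Theorem 4.2(a) with $D=\lfloor\sqrt{s\lambda L}/\mathrm e\rfloor\le R$. Here $\mathrm e^2D^2/(s\lambda)\le L$.
- If $u=L/(s\lambda)>1$, use Theorem 4.2(a) with $D=\lfloor R\wedge L/\{3\log(\mathrm eu)\}\rfloor$. Here $D\log\{1+\mathrm e^2D/(s\lambda)\}\le D\log(1+\mathrm e^2u/3)\le L$.

We also record that, for all parameters,

$$\Psi(s)\le C\big(1\wedge\sqrt{(\log s)/\lambda}\big),\tag{6}$$

since both terms in the second case of $\Psi(s)$ are at most $1/\lambda$.

*Lower bound.* We apply Lemma A.6 in four cases.

**Case 0: $L$ is bounded.** Use the star. Let $\pi_-$ be the point mass at zero, and let $\pi_+$ put the value $a$ at a uniform cell $e<s$. Take $a^2=1\wedge(\kappa\log s)/\lambda$ with $\kappa=\mathrm e^{-2L}/25$. By (3),

$$4\,\mathrm{TV}^2\le\frac{s^\kappa-1}{s-1}\le\kappa.$$

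Both prior variances vanish and $\gamma=a$. Hence

$$\mathfrak R_{\rm lin}\ge\mathfrak R_{\rm graph}\ge c\,\mathrm e^{-L}\big(1\wedge\sqrt{(\log s)/\lambda}\big).\tag{7}$$

By (6), this settles $L\le L_0$ for any absolute $L_0$.

Every construction below, including those in Section B.5, has $\operatorname{Var}_{\pi_\pm}f\le CL^2\gamma^2$. Since $n_*=\mathrm e^{L-1}$, the variance condition of Lemma A.6 holds when $L>L_0$ and $L_0$ is large. The total variation condition follows from $\mathrm{TV}^2\le\mathrm e^{-7L}$.

**Case 1: $L\le s\lambda$ and $L\le c_0s$.** Take $k=\lceil7L\rceil$ and the pair of Lemma A.3, so $m=128k$. Use the priors of Lemma A.7(b) with

$$a^2=1\wedge\frac{\log(1+s/L)}{2\lambda}.$$

Let $f$ be $f_0$ applied to the group maxima. This is again a maximum of averages, with $\gamma\ge a/4\ge c\Psi(s)$ and prior variances at most $a^2$. For a small absolute $c_0$, we have $m<s$ and $y\le C(L/s)\sqrt{1+s/L}\le1/\mathrm e$. Thus $\mathrm{TV}^2\le\mathrm e^{-7L}$.

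In the last two cases, take $f$ from Lemma A.4. By (F1) and homogeneity, there are priors on $a\mathcal Z$ matching to degree $D$, with $\gamma\ge ca(1\wedge s/D)$. Their variances are at most $a^2$, and we will have $D\le15L$.

**Case 2: $c_0s<L\le s\lambda$.** Take $a^2=L/(s\lambda)$ and $D=\lceil8L\rceil$. Lemma A.7(a) applies with $y\le\mathrm e/8<1/\mathrm e$, so $\mathrm{TV}^2\le\mathrm e^{-8L}$. Moreover $\gamma\ge c\sqrt{s/(\lambda L)}\ge c\Psi(s)$.

**Case 3: $u=L/(s\lambda)>1$.** Take $a=1$ and $D=R\wedge\lceil14L/\log(\mathrm eu)\rceil$, so that $\gamma\ge c\Psi(s)$. If $D=R$, then $\mathrm{TV}=0$. Otherwise $\log(\mathrm eu)\le2\sqrt u$ gives

$$\frac1y\ge\frac{7\sqrt u}{\mathrm e}\ge\max\{2,\sqrt{\mathrm eu}\}.$$

Hence $\mathrm{TV}^2\le y^D\le\mathrm e^{-7L}$. □

### B.5 Proof of Theorem 5.2

Write $\bar\Psi=\bar\Psi(\sqrt s)$ and $d_*=1+(L\wedge R)/\sqrt s$.

*Upper bounds.* The bound in (ii) follows from Theorem 5.1 and (6). For (iii), Lemmas A.1 and A.2(a) give polynomials of degree at most $R$ with error $C(1\wedge\sqrt s/R)$. They are uniformly bounded on the cube, so $\mathsf V$ is bounded in terms of $(s,R,p)$. Theorem 4.1 applies.

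For (i), fix a large absolute $C_1$. If $L\wedge R\le C_1\sqrt s\Lambda^2$, then $\bar\Psi\ge c\Lambda^{-2}(1\wedge\lambda^{-1/2})$, and Theorem 5.1 with (6) suffices.

Otherwise $\sqrt s\,d_*\le2(L\wedge R)$. Put $N=\lfloor c_1/(\Lambda^3\bar\Psi)\rfloor$ for a small absolute $c_1$, so that $N\le R$. If $N<2$, a constant polynomial suffices. If $N\ge2$, apply Lemma A.2(b) to each term in Lemma A.1. Its parameters satisfy

$$k\le C\sqrt s\,\Lambda,\qquad d\le Cc_1\Lambda^{-2}\big(d_*+\sqrt{\lambda d_*}\big).$$

Since $\lambda\sqrt s\le R$, the degree $kd$ is at most $R$. Since $\sqrt{\mathsf V}$ is a seminorm and $\|\ell\|_1\le1$, (5) gives

$$\mathsf V\le(s+1)^{2k}(1+\mathrm e^2d/\lambda)^{kd}.$$

If $d_*\le\lambda$, the logarithm of the last factor is at most $\mathrm e^2kd^2/\lambda$. If $d_*>\lambda$, it is at most $kd\log(1+\mathrm e^2/p)$. In either case it is at most $Cc_1\sqrt s\,d_*\le L/2$. Also $N^2(s+1)^{2k}\le\exp(C\sqrt s\Lambda^2)\le\mathrm e^{L/2}$. Thus $\mathsf V\le\mathrm e^L/N^2$, and Theorem 4.1 gives excess length at most $C\alpha^{-1/2}/N$.

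*Lower bounds.* We use the star throughout. By (7), we may assume $L>L_0$.

**Part (iii), and part (i) for $L>R$.** Lemma A.4 and (F1) give priors matching to degree $R$ with $\gamma\ge c(1\wedge\sqrt s/R)\ge c\bar\Psi$. Here $\mathrm{TV}=0$ and $\gamma\ge c/L$, so Lemma A.6 applies.

**Part (i) for $L\le R$.** Take $\mu_\pm$ and $K\ge c\sqrt s$ from (F5) with $m=s-1$. Put

$$d=\lceil3\log s+10L/K\rceil,\qquad a^2=1\wedge\frac d{10\lambda}.$$

Use Lemma A.5(b) with $j=\lceil C\log(sd)\rceil$, where $C$ is large enough that $3s2^{-j}\le h^2/10$. Lemma A.7(c) with $\vartheta=2$ gives $\mathrm{TV}\le(s\,\mathrm e^{-0.49d})^K\le\mathrm e^{-4L}$.

Given $b\ne0$, we have $f\ge ah$ with probability at least $1/3$. Outside an event of probability at most $h^2/10$, we have $f\le ah\mathbf 1\{b\ne0\}$. Always $0\le f\le a$. Hence

$$\gamma\ge a\,(0.3h-0.1h-h^2/10)\ge ah/10,\qquad\operatorname{Var}_{\pi_\pm}f\le2a^2h^2 .$$

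Finally, $d\le C\Lambda d_*$ and $j\le C\Lambda$. Therefore $ah\ge c\Lambda^{-2}/(d+\sqrt{\lambda d})\ge c\Lambda^{-3}\bar\Psi$, and Lemma A.6 applies.

**Part (ii).** If $s$ is bounded in terms of $\delta$, so is $L$, and (7) suffices. Otherwise let $d=\lceil\delta\log s\rceil$ and form $m=\lfloor(s-1)/6^d\rfloor$ groups of $6^d$ cells. Draw group bits from the pair in (F5). Give each cell its group's bit, and give leftover cells the bit zero. The resulting laws match to degree $K-1$, where

$$K\ge c\sqrt m\ge c\,s^{1/2-0.9\delta}\ge L.$$

Use Lemma A.5(a) and Lemma A.7(c), with $\vartheta=\mathrm e^{3/\delta}$ and $a^2=1\wedge(\log s)/(\vartheta^2\lambda)$. Then $\mathrm{TV}\le s^{-K}\le\mathrm e^{-L}/10$.

If all bits vanish, $f=0$. Otherwise $f=a$ with probability at least $1-1/\mathrm e>0.6$. Thus $\gamma\ge(0.9\cdot0.6-0.1)a>0.4a$, and the prior variances are at most $a^2$. Lemma A.6 completes the proof. □
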